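# Circuit Order and the Training Time of Large-Scale Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field guarantee of global convergence for deep Transformers assumes that a single attention or feed-forward layer is universal. The usual layers are not, and we study what gradient flow does instead. We assign to each target its *circuit order* $k$, the least number of heads and neurons that must be composed to correlate with it. For softmax Transformers with positional encodings the order is always finite, and the $d\times d$ determinant has order exactly $\lceil d/2\rceil$. Consider a model of width $M$ and depth $L$ and a target with $k\ge3$. For every fixed small weight decay, gradient flow on a large model stays near the zero predictor forever, even when the global minimum is nearly zero. Without weight decay, the initial plateau lasts for a time of order at least $(ML)^{(k-2)/2}$. This exponent is sharp for margin losses, and for the square loss when $k=3$. Finally, with a large output multiplier, global convergence holds for every target in polynomial time: at time $(ML)^\gamma$, for noninteger $\gamma$, the model has learned exactly the projection of the target onto circuits of size at most $\lceil\gamma\rceil$.

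## 1 Introduction

Mean-field theory studies a Transformer with $M$ heads per layer and $L$ blocks by letting both numbers grow. Gao et al. [9] constructed this limit for gradient flow with weight decay and derived a guarantee of the following form. Given $\epsilon>0$, there are a weight decay and a training time, both independent of $M$ and $L$, after which every large enough model has population risk at most $\epsilon$. Besides conditions on the limit of the flow, their theorem assumes that one of the two layer types is a *universal kernel*: its units span a dense space of functions of the whole input sequence. The more recent guarantees for deep mean-field Transformers [2, 12] are local.

The universal kernel assumption fails for the usual architecture. A feed-forward unit sees one token, and a head sees the other tokens through very few linear projections. Transformers are universal [18] because they *compose* these units. Under mean-field scaling, however, a randomly initialized network is within $O((ML)^{-1/2})$ of the identity, so compositions are almost absent when training starts. We ask whether gradient flow finds them, and how long this takes.

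### 1.1 Our contribution

We work with the finite network of [9] and make no assumption on the trajectory or its limit.

i. **A hierarchy of targets.** We define spaces $\mathcal V_1\subset\mathcal V_2\subset\cdots$ spanned by compositions of at most $1,2,\dots$ units. For softmax attention they exhaust $L^2$, and explicit tasks realize every order (Theorem 3.1).

ii. **Failure of global convergence.** For targets of order at least three, any fixed small weight decay traps all sufficiently large models for all time (Theorem 4.1 and Corollary 4.1). The conclusion of [9, Corollary 4.1] is therefore false for softmax Transformers in general.

iii. **A sharp law for the plateau.** The time needed to lower the risk by a constant is of order $(ML)^{(k-2)/2}$, and the weight decay above which this never happens is of order $(ML)^{-(k-2)/2}$ (Theorems 4.2 and 4.3). On such tasks, larger models train more slowly.

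iv. **Global convergence on the correct time scale.** With a large output multiplier we find the limiting learning curve for every target. It is a staircase whose $k$-th step occurs at time $(ML)^{k-1+o(1)}$, and it ends at zero population risk (Theorem 5.1).

The scope of (iii) depends on the loss. For margin losses, both statements are sharp for every $k\ge3$. For the square loss without weight decay, we prove the lower bound on the time for every $k\ge 3$, but the matching upper bound only for $k=3$. Result (iv) concerns the lazy regime, whereas (ii) and (iii) use the scaling of [9] unchanged.

**Additional related works.** Appendix B compares our results with earlier ones and credits the ideas we borrow.

**Notations.** For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, where $\mu$ is the input law. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute value of a scalar entry. For a vector field $g$, let $\partial_g\chi=D\chi[g]$. Positive constants $c,C$ may change between lines. They may depend on the data, the target, the unit types and $k$, but not on $M$, $L$, the weight decay or time, unless stated.

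## 2 Transformer model

### 2.1 Data setting

An input is a matrix $H\in\mathbb R^{D\times n}$ whose $n\ge2$ columns are tokens. It has law $\mu$, and the target is $y\in L^2(\mu)$. The prediction is the entry $\mathrm{Read}[Z]=Z_{D,n}$ of the final state, and we call row $D$ the *read-out row*. Any other row that vanishes on $\operatorname{supp}\mu$ is called *blank*. The numbers $D$ and $n$ are fixed.

### 2.2 Model

A *unit* is a map $Z\mapsto a\,\varphi(Z;u)$ of $\mathbb R^{D\times n}$. The matrix $a$, which has $D$ rows, holds its *output weights*, and $u$ holds its *inner weights*. There are two types of unit. The main examples are
$$f(Z)=VZ\,\mathrm{softmax}(Z^\top WZ),\qquad h(Z)=W_2\,\sigma_{\rm M}(W_1Z),\tag{2.1}$$
with output weights $V$ and $W_2$. Here softmax acts on columns and $\sigma_{\rm M}$ on entries.

The network has $2L$ sublayers of alternating type. Sublayer $l$ contains a set $I_l$ of $M$ units, so the total number of units is
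$$P=2ML.$$
With $\Theta=(a_i,u_i)_{i\le P}$, the forward pass is
$$Z_0=H,\qquad Z_l=Z_{l-1}+\frac1P\sum_{i\in I_l}a_i\,\varphi_l(Z_{l-1};u_i),\qquad F_\Theta(H)=\mathrm{Read}[Z_{2L}].$$

### 2.3 Gradient flow

We consider two kinds of risk.

- The *square loss* is $R(\Theta)=\frac12\|F_\Theta-y\|^2$.
- A *margin loss* is $R(\Theta)=\mathbb E\,\ell(yF_\Theta)$, where $y\in\{\pm1\}$, $\ell\ge0$ has a Lipschitz derivative, and $\ell(z)=\ell(0)-z$ for $|z|\le\frac12$. Smoothed hinge and Huber losses are examples.

Let $R_0$ be the risk of the zero predictor. We give the parameters the Euclidean inner product divided by $P$, written $\Theta\cdot\Theta'$, with norm $\|\Theta\|$ and gradient $\nabla$. Training with weight decay $\lambda\ge0$ is the flow
$$\dot\Theta(\tau)=-\nabla R(\Theta)-\lambda\Theta,\qquad\Theta(0)=\Theta^0.\tag{2.2}$$
This is the flow of [9], up to factors of two in $\tau$ and $\lambda$. It exists for all time and decreases $R+\frac\lambda2\|\Theta\|^2$.

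**Choice of initialization.** We call $\Theta^0$ *symmetric* if $|\Theta^0|_\infty\le1$ and its law is unchanged when any one $a_i$ is replaced by $-a_i$. This covers the uniform law on a ball suggested in [9], here with radius one. The *standard* initialization is the symmetric one in which the read-out row of every $a_i$ is zero and all other weights are independent and uniform on $[-1,1]$.

## 3 The circuit order of a target

### 3.1 Assumptions

Both assumptions below hold throughout the paper.

**Assumption 1 (Data).** The support of $\mu$ is compact, and $\mathrm{Read}[H]=0$ on it.

**Remark.** The second condition says that the answer slot starts empty, as in in-context learning. It gives $F_{\Theta^0}=0$ for the standard initialization.

**Assumption 2 (Units).** For both types of unit:

i. $\varphi$ is real analytic in $(Z,u)$.

ii. If $g$ is a unit and $A\in\mathbb R^{D\times D}$, then $Z\mapsto g(AZ)$ is a unit of the same type.

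**Remark.** The units (2.1) satisfy this with GELU, SiLU or tanh activation. So do sigmoid and linear attention.

### 3.2 Circuits

A *circuit of size one* is a unit. If $g$ is a unit and $c_1,\dots,c_m$ are circuits, then
$$Z\mapsto D^mg(Z)[c_1(Z),\dots,c_m(Z)]$$
is a circuit, whose size is one plus the sum of the sizes of the $c_i$. A circuit is thus a rooted tree of units, in which each unit responds to what its children write. Define
$$\mathcal V_k=\overline{\operatorname{span}}\,\{\mathrm{Read}[c(\cdot)]:\ c\text{ is a circuit of size at most }k\}\subset L^2(\mu),\qquad\mathcal V_0=\{0\}.$$
The *circuit order* of $y$ is the least $k$ such that $y\not\perp\mathcal V_k$.

**Theorem 3.1 (Hierarchy of targets).** Let the tokens be $(x_j,p_j,0)$, where $x_j\in\mathbb R^d$, $p_j$ is the $j$-th basis vector of $\mathbb R^n$, and there is at least one zero row. Use the units (2.1).

i. For every $\mu$ of this form, $\mathcal V_n=L^2(\mu)$.

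ii. Let $n=d$, and let the $x_j$ be independent and uniform on the unit sphere. Then $\det(x_1,\dots,x_d)$ and its sign both have order exactly $\lceil d/2\rceil$.

iii. Replace softmax by a nonconstant analytic function acting on entries. If the $x_j$ are independent uniform signs, then the parity $x_1\cdots x_n$ has order exactly $n-1$.

The universal kernel assumption of [9] implies $\mathcal V_1=L^2(\mu)$, so part (ii) rules it out for (2.1). The verification in [9, Appendix G] applies the universal approximation theorem to a map that treats each token separately, which gives density only among such maps.

## 4 The training plateau

### 4.1 Failure of global convergence

**Theorem 4.1 (Weight decay traps large models).** Let $y_0\perp\mathcal V_2$, and use the square loss with a symmetric initialization. There are $c,C>0$ such that, for all $M,L$, all $\lambda\in(0,1]$ and every target with $\|y-y_0\|\le c\lambda^2$,
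$$\sup_{\tau\ge0}\ \sup_{H\in\operatorname{supp}\mu}|F_{\Theta(\tau)}(H)|\le\lambda$$
with probability at least $1-C/(\lambda^4ML)$.

**Corollary 4.1.** Take $y=\det$ as in Theorem 3.1(ii), with $d\ge5$ and at least $\lceil d/2\rceil-1$ blank rows. Use the square loss with a symmetric initialization. For every $\epsilon>0$ there is $\lambda_0>0$ such that, for each fixed $\lambda\in(0,\lambda_0]$,
$$\min_\Theta\Big(R(\Theta)+\frac\lambda2\|\Theta\|^2\Big)\le\epsilon\qquad\text{but}\qquad\inf_{\tau\ge0}R(\Theta(\tau))\ge R_0-\epsilon,$$
with probability tending to one as $L\to\infty$, uniformly in $M$.

These statements concern finite networks over all time, so the failure does not come from exchanging limits.

### 4.2 Length of the plateau

A generic target has order one. For the structured targets of higher order, the next two theorems give the training time and the admissible weight decay.

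**Theorem 4.2 (Lower bound).** Let $k\ge3$ and $y\perp\mathcal V_{k-1}$, and use the standard initialization. For the square loss, assume also that $\lambda=0$ or $k\le4$. For each $\epsilon>0$ there are $c,C>0$ such that, if $ML\ge C$, then with probability at least $1-\epsilon$,
$$R(\Theta(\tau))\ge R_0-C(ML)^{-k/2}\qquad\text{whenever}\qquad\min\{\tau,1/\lambda\}\le c\,(ML)^{(k-2)/2}.$$

**Theorem 4.3 (Matching upper bound).** Let $y$ have order exactly $k\ge3$. Suppose that there are $k-1$ blank rows and $L\ge k$, and use the standard initialization. For the square loss, assume also that $k=3$ and $\lambda=0$.

i. There are $c,C>0$ such that, if $ML\ge C$ and $\lambda\le c(ML)^{-(k-2)/2}$, then with probability at least $c$,
$$R(\Theta(\tau))\le R_0-c\qquad\text{for all }\tau\ge C(ML)^{(k-2)/2}.$$

ii. For fixed $L$ and $\epsilon>0$, the same holds with probability at least $1-\epsilon$, with $c,C$ depending on $L$ and $\epsilon$.

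For example, train a softmax Transformer with a margin loss to predict the orientation of $d$ vectors. The plateau has length of order $\sqrt{ML}$ for $d=5,6$ and of order $ML$ for $d=7,8$. The exponent grows without bound in $d$.

## 5 Global convergence of gradient flow

We now predict with $\alpha F_\Theta$ for a multiplier $\alpha\ge1$, and train all weights by
$$\dot\Theta=-\alpha^{-2}\nabla R_\alpha(\Theta),\qquad R_\alpha(\Theta)=\tfrac12\|\alpha F_\Theta-y\|^2.\tag{5.1}$$
This is (2.2) with $\lambda=0$ and target $y/\alpha$.

**Theorem 5.1 (Circuits are learned in order of size).** Let $y\in L^2(\mu)$, $k\ge1$ and $k-1<\gamma<k$, and suppose that there are $k-1$ blank rows. Run (5.1) from the standard initialization with $\alpha\ge P^{2k}$. Along any sequence with $L\to\infty$ and $L\ge(\log M)^{Dn+3}$,
$$\big\|\alpha F_{\Theta(P^\gamma)}-\operatorname{Proj}_{\mathcal V_k}y\big\|\longrightarrow0\quad\text{in probability}.$$

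The risk is nonincreasing, so Theorem 3.1(i) gives the following.

**Corollary 5.1 (Global convergence).** Consider the softmax Transformer of Theorem 3.1(i) with $n-1$ blank rows, and let $\alpha,M,L$ be as in Theorem 5.1 with $k=n$. For every $y\in L^2(\mu)$ and every $\gamma>n-1$,
$$\sup_{\tau\ge P^\gamma}R_\alpha(\Theta(\tau))\longrightarrow0\quad\text{in probability}.$$

The embedding dimension is fixed, the initial weights are independent, and $M=1$ is allowed. Depth supplies the universality that single layers lack.

## 6 Proof ideas of main theorems

**Idea for Theorems 4.1 and 4.2.** The initialization acts as noise of size $\sigma\approx P^{-1/2}$. We show that the output is a bounded holomorphic function of this noise and of the training displacement, uniformly in $M$ and $L$. Its Taylor term of degree $j$ lies in $\mathcal V_j$. At displacement $r$, a target of order $k$ therefore exerts a force $O((\sigma+r)^{k-1})$. Moving a distance $\sigma$ takes time $\sigma^{2-k}$, and weight decay above $\sigma^{k-2}$ prevents it.

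**Idea for Theorem 4.3.** The correlation with the target is nearly homogeneous of degree $k$, and Euler's identity then forces superlinear growth. The difficulty is that the noise spoils homogeneity at exactly the scale where growth must begin. We therefore expand about a different center, which is slightly farther from the initialization but has much less noise.

**Idea for Theorem 5.1.** Any circuit of size $k$ can be routed through the blank rows of $k$ successive groups of layers. Random weights contain it with a coefficient of order $P^{-(k-1)/2}$, and polynomial anti-concentration prevents lower-order terms from cancelling it. Repeating this over polylogarithmically many windows of layers makes the bound uniform over all residuals.

## 7 Conclusion

Circuit order separates what a large Transformer can represent from what it learns in bounded time. It explains why global convergence fails at fixed weight decay, gives the exponent of the initial plateau, and indexes the stages of a globally convergent lazy dynamics. Three questions remain open: the sharp exponent for the square loss when $k\ge4$, a high-probability version of Theorem 4.3 that is uniform in $L$, and the behavior after the plateau when $\alpha=1$.

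## A Overview of Appendix

Appendix B discusses related work. Appendix C develops the estimates shared by the dynamical results. Appendices D, E and F prove the results of Sections 3, 4 and 5, respectively.

## B Additional related work

**Mean-field training.** Convergence theorems conditional on the limit of the flow go back to [7] for shallow networks and [15] for deep ResNets. A version for one attention layer appears in [16]. For deep Transformers, Barboni et al. [2] prove convergence on finite data sets from small initial loss, given a positive attention tangent kernel, and characterize its injectivity through log-sum-exp functions. Herty and Liu [12] obtain a global result for one layer and a local result for deep models. Chizat [6] identified $ML$ as the effective width and $(ML)^{-1/2}$ as the sampling error over bounded training time. Our results concern the longer times at which this error drives learning.

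**Control theory.** The closest work is that of Gassiat and Suciu [10]. They observe that the zero control can be a saddle, show that a Brownian initialization of unit size removes such saddles, and prove convergence for step-two nilpotent systems. We borrow their idea that randomness across layers gives access to compositions. Here the noise vanishes with the model size, and we quantify its effect at every order. Circuits are Butcher's elementary differentials [11], and circuit order is an analogue of nonholonomic order [3].

**Plateaus.** Circuit order plays a role similar to the information exponent [4] and the leap [1]. Those give powers of the input dimension, while ours gives powers of the model size at fixed dimension. Power-law escape times and blow-up of correlation dynamics are known for networks with small weights [13, 17]. In our setting individual weights have size one, and the target determines the exponent. Our use of Euler's identity adapts the classical blow-up argument [14]. The final linearization in Appendix F is the lazy-training argument of [8].

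## C Proof setup

### C.1 Additional technical notations

Fix a closed ball $\mathcal K\supset\operatorname{supp}\mu$ in $\mathbb R^{D\times n}$, and define the convex domains
$$\Omega_j=\{Z\in\mathbb C^{D\times n}:\operatorname{dist}(Z,\mathcal K)<j\omega\},\qquad T_j=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<j\omega\}.$$
Choose $\omega\in(0,1)$ so that both maps $\varphi$ are holomorphic and bounded when $Z\in\Omega_8$ and every coordinate of $u$ is within $8\omega$ of $[-3,3]$. We write $H^\infty$ for bounded holomorphic functions with the supremum norm.

Let $\mathcal B\subset H^\infty(\Omega_6)$ be the closed complex span of the units with $|u|_\infty\le3$. By Hahn–Banach and analytic continuation, it also contains the units with complex $u$ as above, and their derivatives in $u$. For $v\in\mathcal B^{2L}$ put
$$\|v\|=\sum_l\|v_l\|_{\mathcal B},\qquad\Phi_l[v]=(\mathrm{id}+v_l)\circ\dots\circ(\mathrm{id}+v_1),\qquad F[v]=\mathrm{Read}\circ\Phi_{2L}[v].$$
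Then $F_\Theta=F[v(\Theta)]$, where $v(\Theta)_l=P^{-1}\sum_{i\in I_l}a_i\varphi_l(\cdot\,;u_i)$. On the convex set $|\Theta|_\infty\le2$,
$$\|Dv(\Theta)e\|\le\frac CP\sum_i|e_i|\le C\|e\|,\qquad\|D^2v(\Theta)[e,e']\|\le C\|e\|\|e'\|.\tag{C.1}$$

We use three standard facts. The first two follow from Cauchy's estimates.

**(F1)** Let $\Gamma$ be holomorphic and bounded on a ball of radius $c$ about $0$ in a complex Banach space, with Taylor series starting in degree $k$. For $\|x\|\le c/2$,
$$\|D^j\Gamma(x)\|\le C_j\|x\|^{\max(k-j,0)},\qquad\|D\Gamma(x)x-k\Gamma(x)\|\le C\|x\|^{k+1}.$$

**(F2)** Fix a compact set in $\mathbb C^{m}$ and an open neighborhood of it. For each integer $q\ge1$ there is a space of dimension at most $Cq^m$ that approximates, within $C2^{-q}$ on the compact set, every holomorphic function bounded by one on the neighborhood. One takes piecewise polynomials of degree $q$ on a fixed fine partition.

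**(F3)** (Carbery–Wright [5, Theorem 8].) Let $X$ have a log-concave law, and let $Q$ be a real polynomial of degree at most $m$ with $\mathbb EQ(X)^2>0$. Then, with an absolute constant $C$,
$$\mathbb P\big(|Q(X)|\le\eta\,(\mathbb EQ(X)^2)^{1/2}\big)\le Cm\,\eta^{1/m}.$$

### C.2 Expansion near the identity

A *center* is a parameter $\Theta^c$ with $|\Theta^c|_\infty\le2$ and inner weights in $[-1,1]$. It is *$\sigma$-quiet* if, for all $l$, all $t\in T_1$ and all complex $|s|<1/\sigma$, the map $\Phi_l[s\,v(t\Theta^c)]$ is defined on $\Omega_4$ and lies within $\omega/2$ of the identity there. The variable $t$ will account for weight decay.

**Lemma C.1 (Random centers are quiet).** Suppose that, conditionally on some random variable, the inner weights of a random center are fixed and its matrices $a_i$ are independent and centered. Then it is $\sigma$-quiet with probability at least $1-C/(P\sigma^2)$.

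*Proof.* Put $s=z/\sigma$. Let $\mathcal H$ be an $L^2$-Sobolev space on $\Omega_4\times T_1\times\{|z|<1\}$, of order high enough that it is an algebra and embeds in $L^\infty$. Cauchy's estimates give $\|\partial_Z^\beta\varphi(Z;tu)/\beta!\|_{\mathcal H}\le C^{1+|\beta|}$. Summing the Taylor series, we find $\eta>0$ such that $\|E\|_{\mathcal H}\le\eta$ implies
$$\sup|E|\le\omega/2,\qquad\|\varphi(Z+E;tu)\|_{\mathcal H}\le C.$$
The functions $E_l=\Phi_l-\mathrm{id}$ satisfy
$$E_l-E_{l-1}=\frac{zt}{P\sigma}\sum_{i\in I_l}a_i\varphi_l(Z+E_{l-1};tu_i).$$
Stop at the first $l$ with $\|E_l\|_{\mathcal H}>\eta$. The stopped value is a sum of at most $P$ orthogonal martingale increments, each of norm at most $C/(P\sigma)$. Its second moment is at most $C/(P\sigma^2)$, and Chebyshev's inequality finishes the proof. ∎

The lemma applies to every symmetric initialization, since multiplying the $a_i$ by independent signs preserves its law.

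**Lemma C.2 (Uniform analyticity).** If $\Theta^c$ is $\sigma$-quiet, then
$$(t,s,b)\mapsto F[s\,v(t\Theta^c)+b]\in H^\infty(\Omega_2)$$
is holomorphic and bounded by $C$ for $t\in T_1$ and $\sigma|s|+\|b\|<\omega/2$. On $\operatorname{supp}\mu$, its Taylor term of degree $j$ in $(s,b)$ lies in the complexification of $\mathcal V_j$.

*Proof.* We use a discrete variation of constants. Write $\Phi_l=\Phi_l[s\,v(t\Theta^c)]$. By Cauchy's estimate, $\Phi_l-\mathrm{id}$ is $\frac12$-Lipschitz on $\Omega_3$. Let $Z_l$ be the trajectory with $b$ added, starting at $Z_0\in\Omega_2$. We claim that $Z_l=\Phi_l(Y_l)$, where $Y_0=Z_0$ and $|Y_l-Y_{l-1}|\le2\|b_l\|_{\mathcal B}$.

Given the claim for $l-1$, we have $Z_l=\Phi_l(Y_{l-1})+b_l(Z_{l-1})$. The contraction principle then provides $Y_l$ in the closed ball of radius $2\|b_l\|_{\mathcal B}$ about $Y_{l-1}$. This ball lies in $\Omega_3$ because $2\|b\|<\omega$. Hence all $Z_l$ lie in $\Omega_4$, which gives boundedness and holomorphy.

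For any $v\in\mathcal B^{2L}$, expand $\Phi_l[\varepsilon v]=\mathrm{id}+\sum_{j\ge1}\varepsilon^jc_{l,j}$. By Taylor's formula, $c_{l,j}-c_{l-1,j}$ is a linear combination of terms
$$D^mv_l[c_{l-1,j_1},\dots,c_{l-1,j_m}],\qquad j_1+\dots+j_m=j-1.$$
By induction, $c_{l,j}$ is a locally uniform limit of combinations of circuits of size $j$. The term of degree zero is $\mathrm{Read}[H]=0$. ∎

**Lemma C.3 (Estimates in parameter space).** Let $y\perp\mathcal V_{k-1}$ with $k\ge2$, and put $G(\Theta)=\langle y,F_\Theta\rangle$. Let $\Theta^c$ be $\sigma$-quiet, $t\in[0,1]$ and $|\Theta|_\infty\le2$. Write $\delta=\Theta-t\Theta^c$ and $r=\|\delta\|$, and suppose that $\sigma+r\le\rho\le c$. Then, uniformly on $\operatorname{supp}\mu$:

(a) $|F_\Theta|\le C\rho$, $\ |\nabla F_\Theta|_\infty\le C$, and $\delta\cdot\nabla F_\Theta=F_\Theta-F_{t\Theta^c}+O(r^2)$.

(b) $|G|\le C\rho^k$ and $|\nabla G|_\infty\le C\rho^{k-1}$.

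(c) $|\delta\cdot\nabla G-kG|\le C(\sigma\rho^{k-1}+\rho^{k+1})$.

(d) $|\Theta\cdot\nabla G|\le C\rho^k$.

(e) For a second such pair $(t',\Theta')$,
$$\|\nabla G(\Theta)-\nabla G(\Theta')\|\le C\rho^{k-2}\|\delta-\delta'\|+C\rho^{k-1}|t-t'|.$$
If $t=t'$, then also $\|\nabla F_\Theta(H)-\nabla F_{\Theta'}(H)\|\le C\|\delta-\delta'\|$.

*Proof.* Let $\Gamma(t,s,b)=\langle y,F[s\,v(t\Theta^c)+b]\rangle$. By Lemma C.2 its Taylor series in $(s,b)$ starts in degree $k$, so (F1) applies with the norm $\sigma|s|+\|b\|$. By Cauchy's estimate in $t$, the same bounds hold for $\partial_t\Gamma$.

Take $b=v(\Theta)-v(t\Theta^c)$. Then $G=\Gamma(t,1,b)$ and $e\cdot\nabla G=D_b\Gamma[Dv(\Theta)e]$. From (C.1),
$$\|b\|\le Cr,\qquad\|Dv(\Theta)\delta-b\|\le Cr^2,$$
$$\|Dv(\Theta)\Theta-t\partial_tv(t\Theta^c)\|\le Cr,\qquad\|b-b'\|\le C\|\delta-\delta'\|+C\rho|t-t'|.$$
Part (b) follows from (F1), taking $e$ to be a coordinate direction in (C.1). Part (c) follows from the Euler estimate in (F1), because $|\partial_s\Gamma|\le C\sigma\rho^{k-1}$. For (d), note that $\Theta\cdot\nabla G=t\partial_t\Gamma+O(r\rho^{k-1})$. The first bound in (e) follows from (C.1) and the bounds on $D_b^2\Gamma$ and $\partial_tD_b\Gamma$. The same arguments applied to $F$, whose series starts in degree one, give (a) and the second bound in (e). ∎

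### C.3 Circuits inside the random initialization

An *averaged unit* is a map $\bar g=a\,\mathbb E[\mathbf 1\{u\in B\}\varphi(\cdot\,;u)]$, where $|a|_\infty\le1$, $u$ is uniform on the cube $|u|_\infty\le1$, and $B$ is a ball in that cube. A *word of length $j$* is a function
$$w=\partial_{\bar g_1}\cdots\partial_{\bar g_j}\mathrm{Read},$$
where $\bar g_1,\dots,\bar g_{j-1}$ do not write to the read-out row and $\bar g_j$ writes only to it.

**Lemma C.4 (Routing through blank rows).** If there are $k-1$ blank rows, then the words of length at most $k$ span a dense subspace of $\mathcal V_k$. The same holds with units in place of averaged units.

*Proof.* By Leibniz's rule, a word of length $j$ lies in $\mathcal V_j$. Suppose that a function is orthogonal to all words of length $j$. By shrinking the balls and using analyticity in the inner weights, it is orthogonal to the same expressions formed from arbitrary units. It therefore suffices to write the read-out of each circuit of size $j\le k$ as a sum of those expressions.

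Number the units $g_1,\dots,g_j$ of the circuit so that children precede parents. By multilinearity, we may assume that $g_i$ writes to a single row $r_i$, with $r_j=D$. Choose distinct blank rows $s_1,\dots,s_{j-1}$ and put $s_j=D$. Let $E_{rs}$ be the elementary matrices and $\Pi=I-\sum_{i<j}E_{s_is_i}$. By Assumption 2(ii),
$$\tilde g_i(Z)=E_{s_ir_i}\,g_i\Big(\Big(\Pi+\sum_{i'\text{ child of }i}E_{r_{i'}s_{i'}}\Big)Z\Big)$$
is a unit. For $i<j$, row $s_i$ is written only by $\tilde g_i$ and read only by its parent. So only one term survives in the Leibniz expansion of $\partial_{\tilde g_1}\cdots\partial_{\tilde g_j}\mathrm{Read}$, the one in which each unit differentiates its parent. On $\operatorname{supp}\mu$ the blank rows vanish, and this term is the read-out of the original circuit. ∎

**Test directions.** Fix a word $w$ of length $k$, with matrices $a^j$ and balls $B_j$. A *window* consists of $k$ successive segments of $m$ blocks each. Put $\nu=m/(2L)$.

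For $1\le j\le k$, define a direction $e^j$ in parameter space. For each unit $i$ of segment $j$ that has the type of $\bar g_j$, its output component is $a^j\mathbf 1\{u_i^0\in B_j\}$. All other components are zero. Define $e^0$ like $e^k$, but in the first segment. Set
$$e=e^k\quad\text{if }k\le2,\qquad e=e^k-e^0\quad\text{if }k\ge3.$$
The sequences $v^j=Dv(\Theta^0)e^j$ and $v^*=Dv(\Theta^0)e$ depend only on the inner weights.

For $1\le j\le k$, the field $g^j=\nu^{-1}\sum_lv^j_l$ is an average of $\nu P$ independent bounded fields with mean $\bar g_j$. The same holds for $g^0$, with mean $\bar g_k$. A variance bound in $L^2(\Omega_7)$ shows that each differs from its mean by $O_{\mathbb P}((\nu P)^{-1/2})$ in $\mathcal B$. Under $\varepsilon v^j$, segment $j$ computes $\mathrm{id}+\varepsilon\nu g^j+O(\varepsilon^2)$. Hence, in $H^\infty(\Omega_2)$,
$$D^kF[0](v^1,\dots,v^{k-1},v^*)=\nu^k\partial_{g^1}\cdots\partial_{g^k}\mathrm{Read}=\nu^k\big(w+O_{\mathbb P}((\nu P)^{-1/2})\big).\tag{C.2}$$
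When $k\ge3$, the term with $v^0$ vanishes, because $v^{k-1}$ then acts last and does not change the read-out. The purpose of $e^0$ is the cancellation
$$DF[0]v^*=\nu\,\mathrm{Read}[g^k-g^0]=O_{\mathbb P}(P^{-1/2})\qquad(k\ge3).\tag{C.3}$$

Let $\Theta^W$ be the standard initialization with all output weights outside the window set to zero. Let $\Psi$ be the map computed by the sublayers before the window. The sublayers after the window do not change the read-out, so
$$e\cdot\nabla F_{\Theta^0}=(e\cdot\nabla F_{\Theta^W})\circ\Psi.\tag{C.4}$$

**Lemma C.5 (Anti-concentration).** Fix $w$ and $\eta,\epsilon>0$. There is $c>0$ such that the following holds for all large $P$ with $\nu^k\ge P^{-1/4}$. Let $\|\psi\|\le1$ and $|\langle\psi,w\rangle|\ge\eta$, and let $\Psi$ be any deterministic map within $c$ of the identity on $\operatorname{supp}\mu$. Then, with probability at least $1-\epsilon$,
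$$\big|\langle\psi,(e\cdot\nabla F_{\Theta^W})\circ\Psi\rangle\big|\ge c\,\nu^kP^{-(k-1)/2}.$$

*Proof.* Put $\xi=v(\Theta^W)$ and $\sigma=P^{-1/2}\log P$. By Lemma C.1, $\Theta^W$ is $\sigma$-quiet with probability $1-o(1)$. On this event, Lemma C.2 shows that the inner product equals $Q+O(\sigma^k)$, where
$$Q=\sum_{j=0}^{k-1}\frac1{j!}\big\langle\psi,D^{j+1}F[0](\xi,\dots,\xi,v^*)\circ\Psi\big\rangle.$$
Condition on the inner weights. Then $Q$ is a polynomial of degree at most $k-1$ in independent uniform variables. By (C.2), with probability $1-o(1)$ over the inner weights,
$$|D^{k-1}Q[e^1,\dots,e^{k-1}]|\ge\nu^k\eta/2.$$

For $k\ge2$, let $X_j$ be the Euclidean inner product of $\Theta^0$ and $e^j$. These linear forms involve disjoint sets of variables. A monomial of $Q$ contributes to $\mathbb E[QX_1\cdots X_{k-1}]$ only if it contains a variable from each set, and by its degree it then contains nothing else. Therefore
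$$\mathbb E[QX_1\cdots X_{k-1}]=3^{1-k}D^{k-1}Q[e^1,\dots,e^{k-1}],\qquad\mathbb E[X_1^2\cdots X_{k-1}^2]\le CP^{k-1}.$$
Cauchy–Schwarz gives $(\mathbb EQ^2)^{1/2}\ge c\nu^kP^{-(k-1)/2}$. By (F3), $|Q|$ obeys a bound of the same form with probability at least $1-\epsilon/2$. For $k=1$, $Q$ is constant and this bound is immediate. Finally, $\sigma^k=o(\nu^kP^{-(k-1)/2})$. ∎

## D Proofs of main results in Section 3

*Proof of Theorem 3.1.* Write $z_j$ for the columns of $Z$.

**Step I: Construct polynomial fields from heads.** We work on the affine space where the positional rows have their input values. Fix positions $i_0$ and $j\ne j'$, a data coordinate $\iota$, and a coordinate function $\pi$ on tokens. The positional rows allow us to choose $W$ so that key $m$ and query $i$ have score
$$-A\,\mathbf 1\{m\notin\{j,j'\}\}+\mathbf 1\{m=j\}(b_i+\beta\cdot x_i)+t\,x_{m,\iota}.$$
Let $V$ copy the coordinate $\pi$ to the read-out row. As $A\to\infty$, the output at position $i$ converges locally in $C^1$ to
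$$\pi(z_{j'})+\operatorname{sig}\big(b_i+\beta\cdot x_i+t(x_{j,\iota}-x_{j',\iota})\big)\big(\pi(z_j)-\pi(z_{j'})\big),$$
where $\operatorname{sig}$ is the logistic function.

Apply $\partial_{b_{i_0}}\partial_\beta^{\zeta}\partial_t^{\varepsilon}$ at $\beta=0$, $t=0$, where $\zeta$ is a multi-index and $\varepsilon\in\{0,1\}$. Choose $b_{i_0}$ so that the resulting derivative of $\operatorname{sig}$ is nonzero. We obtain, as a local $C^1$ limit of combinations of heads, the field whose only nonzero entry is at $(D,i_0)$ and equals
$$x_{i_0}^{\zeta}\,(x_{j,\iota}-x_{j',\iota})^{\varepsilon}\,\big(\pi(z_j)-\pi(z_{j'})\big).\tag{D.1}$$

**Step II: Chain the fields.** Choose positions $i_1=n,i_2,\dots,i_k$, put $i_{k+1}=i_k$, and choose $j_m\ne i_{m+1}$. Let $g_m$ be the field (D.1) with $(i_0,j,j')=(i_m,i_{m+1},j_m)$. For $m<k$, take $\pi$ to be the read-out coordinate. For $m=k$, take it to be the indicator of position $j$, so that the last factor of (D.1) is one.

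The read-out of $Dg_1[Dg_2[\cdots g_k]]$ lies in $\mathcal V_k$ and equals
$$\prod_{m=1}^kx_{i_m}^{\zeta_m}(x_{i_{m+1},\iota_m}-x_{j_m,\iota_m})^{\varepsilon_m}.$$
By taking linear combinations, $\mathcal V_k$ contains every polynomial in $x_{i_1},\dots,x_{i_k}$ multiplied by $\prod_mx_{j_m,\iota_m}^{\varepsilon_m}$.

For $k=n$ this gives all polynomials, proving (i). For $n=d$ and $k=\lceil d/2\rceil$, it gives every monomial of the determinant, so $\det\in\mathcal V_k$. Both targets in (ii) correlate positively with $\det$, so their order is at most $\lceil d/2\rceil$.

**Step III: Show that smaller circuits are orthogonal to these targets.** Take a circuit of size $k$ with $2k<d$, and expand its read-out in coordinates. Each term is a product of $k$ factors, one per unit. A factor is one entry of that unit, differentiated in the entries written by its children. Let $\mathcal I$ be the set of columns of these $k$ entries. Then $|\mathcal I|\le k$, and all derivatives are in $z_{\mathcal I}$.

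A feed-forward factor depends only on $z_{\mathcal I}$. Column $i$ of a head is $V\nabla_\xi\Lambda(\xi;Z)$ at $\xi=Wz_i$, where
$$\Lambda(\xi;Z)=\log\sum_je^{\xi\cdot z_j}.$$
By the chain rule, our product is a linear combination of derivatives in $(\xi_m)$ of functions
$$\Xi=\chi(z_{\mathcal I})\prod_m\partial_{z_{\mathcal I}}^{\zeta_m}\Lambda(\xi_m;Z),$$
evaluated at points $\xi_m$ determined by $z_{\mathcal I}$. There are at most $k$ vectors $\xi_m$.

Condition on $x_{\mathcal I}$ and fix arbitrary $\xi_m$. The function $\Xi$ depends on each remaining token only through its inner products with the $\xi_m$. Since $|\mathcal I|+k<d$, some reflection of $\mathbb R^d$ fixes all $x_i$ with $i\in\mathcal I$ and the data components of all $\xi_m$. Applying it to the remaining tokens preserves their law and $\Xi$, and changes the sign of $y$. Thus $\mathbb E[y\,\Xi\mid x_{\mathcal I}]=0$ for all $(\xi_m)$. Differentiating this identity proves orthogonality, and hence (ii).

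**Step IV: Treat parity.** With an entrywise activation $\sigma_{\rm A}$, column $i$ of a head is $\sum_jVz_j\,\sigma_{\rm A}(z_j^\top Wz_i)$. Each unit of a circuit brings in at most one new token. A circuit of size $k$ is therefore a sum of functions of at most $k+1$ tokens, and is orthogonal to parity if $k<n-1$.

Conversely, use the scores $b+\beta\,\mathbf 1\{j=j_0\}x_i$ with $\sigma_{\rm A}'(b)\ne0$, and differentiate at $\beta=0$. This gives the field that writes $x_i\pi(z_{j_0})$ to the read-out row at each position $i$. Chain these fields for $j_0=n-1,\dots,1$. Take $\pi$ to be the read-out coordinate, except in the last field, where it is the data coordinate. The result is $x_n\cdots x_1$. ∎

## E Proofs of main results in Section 4

Put $U=R_0-R$ and $G=\langle y,F_\Theta\rangle$. For the square loss, $U=G-\frac12\|F_\Theta\|^2$. For a margin loss, $U=G$ as long as $|F_\Theta|\le\frac12$, which Lemma C.3(a) guarantees in every region used below. Given a center, we set $t=e^{-\lambda\tau}$, $\delta=\Theta-t\Theta^c$ and $r=\|\delta\|$. Then
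$$\dot\delta=\nabla U-\lambda\delta.\tag{E.1}$$

### E.1 Proofs of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Take $\Theta^c=\Theta^0$, $r_*=c_1\lambda$ and $\sigma=r_*^2$, where $c_1$ is a small constant. Suppose that $\|y-y_0\|\le r_*^2$. By Lemma C.1, $\Theta^0$ is $\sigma$-quiet with the stated probability.

We apply Lemma C.3 to $y_0$ with $k=3$, for as long as $r\le r_*$ and $|\delta|_\infty\le1$. Part (a) gives $\delta\cdot\nabla F=F+O(r_*^2)$, so $-\langle F,\delta\cdot\nabla F\rangle\le Cr_*^4$. Together with parts (a) and (b), this yields
$$\frac{d}{d\tau}\frac{r^2}2\le Cr_*^3-\lambda r^2,\qquad|\nabla U|_\infty\le Cr_*.$$
For small $c_1$, the first bound prevents $r$ from reaching $r_*$. By (E.1), the second gives $|\delta|_\infty\le Cc_1<1$. Both constraints therefore hold forever, and $|F|\le Cr_*\le\lambda$. ∎

*Proof of Corollary 4.1.* The claim about the flow follows from Theorems 3.1(ii) and 4.1. For the claim about the minimum, it suffices to approximate $y$ to any given accuracy, for all large $L$, with weights bounded independently of $M$ and $L$.

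Since $\det\in\mathcal V_{\lceil d/2\rceil}$, Lemma C.4 approximates $y$ by a finite sum of functions $\partial_{g_1}\cdots\partial_{g_{j-1}}\mathrm{Read}[g_j]$. Here $g_j$ writes only to the read-out row, and the other units do not write to it. That row of $H$ is zero, so by Assumption 2(ii) we may also assume that no unit reads it. Writing $e^{hg}$ for the flow of $g$, such a function is the uniform limit, as $h\to0$, of
$$h^{1-j}\sum_{\beta\in\{0,1\}^{j-1}}(-1)^{j-1-\sum_i\beta_i}\,\mathrm{Read}\big[g_j(e^{h\beta_{j-1}g_{j-1}}\circ\dots\circ e^{h\beta_1g_1}H)\big].$$
Fix a small $h$. To add one summand to the read-out, run the displayed flows, run $\pm h^{1-j}g_j$ for unit time, and then undo the displayed flows. This restores all other rows.

Concatenate these operations and rescale time to $[0,1]$. The result is an ODE whose field is piecewise constant in time and is always a single unit. In each block, set all units of the required type equal to twice that field, and set the others to zero. The network is then the Euler scheme of the ODE, which converges uniformly as $L\to\infty$. ∎

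### E.2 Proof of Theorem 4.2

Take $\Theta^c=\Theta^0$. With probability at least $1-\epsilon$, it is $\sigma$-quiet for $\sigma=C_\epsilon P^{-1/2}$. While $r\le P^{-1/2}$ we have $|\delta|_\infty\le\sqrt P\,r\le1$, so Lemma C.3 gives $U\le G\le CP^{-k/2}$. It remains to show that $r<P^{-1/2}$ at the stated times.

If $\lambda=0$, then $\dot U=\|\dot\Theta\|^2$ and $U(0)=0$. By Cauchy–Schwarz,
$$r^2\le\tau U\le C\tau P^{-k/2},$$
which suffices.

For a margin loss and any $\lambda$, Lemma C.3(b) gives $\delta\cdot\nabla U\le CrP^{-(k-1)/2}$. For the square loss, $F_{t\Theta^0}=0$, so Lemma C.3(a) bounds the additional term $-\langle F,\delta\cdot\nabla F\rangle$ by $Cr^4$. If $k\le4$, this is also at most $CrP^{-(k-1)/2}$. In both cases (E.1) gives
$$r\le CP^{-(k-1)/2}\min\{\tau,1/\lambda\},$$
which again suffices. ∎

### E.3 Proof of Theorem 4.3

**Preparatory Step: A deterministic escape criterion.**

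**Lemma E.1.** In the setting of Theorem 4.3, there is $c_0>0$ with the following property. Let $\kappa\in(0,1]$ and $|\Theta^0|_\infty\le1$. Let $\Theta^c$ be a $\sigma$-quiet center with $\|\Theta^0-\Theta^c\|\le r_0$, and suppose that both parameters have zero read-out rows. Suppose that some $e$ with $\|e\|\le1$ satisfies
$$|e\cdot\nabla G(\Theta^0)|\ge\kappa r_0^{k-1},\qquad\|e\cdot\nabla F_{\Theta^0}\|\le r_0^{2/3},\tag{E.2}$$
and that
$$\sigma\le c_0\kappa^2r_0,\qquad\lambda\le c_0\kappa^4r_0^{k-2},\qquad r_0\le c_0\kappa^6.\tag{E.3}$$
Then $U\ge c(\kappa)>0$ and $|\Theta|_\infty\le2$ at some time $\tau\le C(\kappa)r_0^{2-k}$.

*Proof.* Let $S(\tau)=r_0+\int_0^\tau\|\nabla U\|$. By (E.1), $r\le S$. We follow the flow until $|\Theta|_\infty=2$ or $S=S_*$, where
$$\kappa_1=2^{-k-2}c_1\kappa^2,\qquad S_*=c_2\kappa_1^2.$$
The small constants $c_1,c_2,c_0$ are chosen in this order. Lemma C.3 applies with $\rho=2S$, and we claim that
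$$\dot U\ge\|\nabla U\|^2-C\lambda S^k,\tag{E.4}$$
$$S\|\nabla U\|\ge\delta\cdot\nabla U\ge kU-C(\sigma S^{k-1}+S^{k+1}),\tag{E.5}$$
$$|\nabla U|_\infty\le CS^{k-3/2}.\tag{E.6}$$
For a margin loss, these follow from parts (d), (c) and (b), respectively.

For the square loss we have $k=3$ and $\lambda=0$. Then (E.4) is immediate and $U\ge0$, so $\|F\|^2\le2G\le CS^3$. This gives (E.6). Part (a) gives $\langle F,\delta\cdot\nabla F\rangle\le\frac32\|F\|^2+CS^4$, which together with (c) gives (E.5).

*First phase.* Let $\tau_1$ be the first time at which $S=(1+c_1\kappa)r_0$. For $\tau\le\min\{\tau_1,2c_1r_0^{2-k}\}$, we have
$$1-t\le c_1\kappa,\qquad\|\delta(\tau)-\delta(0)\|\le3c_1\kappa r_0.$$
By Lemma C.3(e), $e\cdot\nabla G$ changes by at most $\kappa r_0^{k-1}/4$. For the square loss, we also have $|\langle F,e\cdot\nabla F\rangle|\le Cr_0^{3/2+2/3}\le\kappa r_0^2/4$. Hence
$$\dot S=\|\nabla U\|\ge\kappa r_0^{k-1}/2\ge\kappa_1S^{k-1}.$$
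It follows that $\tau_1\le2c_1r_0^{2-k}$. By (E.4) and (E.3), $U(\tau_1)\ge c_1\kappa^2r_0^k/4$. The ratio $\vartheta=U/S^k$ therefore satisfies $\vartheta(\tau_1)\ge\kappa_1$.

*Second phase.* While $\vartheta\ge\kappa_1/2$, inequality (E.5) gives $\dot S\ge\kappa_1S^{k-1}$. Using $S$ as the time variable, (E.4) and (E.5) yield
$$\frac{d\vartheta}{dS}\ge-C\Big(\frac\sigma{S^2}+1+\frac\lambda{\kappa_1S^{k-1}}\Big).$$
The total decrease of $\vartheta$ is at most
$$C\big(\sigma/r_0+S_*+\lambda\kappa_1^{-1}r_0^{2-k}\big)\le\kappa_1/4.$$
So $\vartheta$ never falls to $\kappa_1/2$.

In both phases $\dot S\ge\kappa_1S^{k-1}$. By (E.6),
$$|\Theta|_\infty\le1+\int|\nabla U|_\infty\,d\tau\le1+C\kappa_1^{-1}\int_0^{S_*}S^{-1/2}\,dS<2.$$
The flow is thus stopped by $S=S_*$, at a time at most $\kappa_1^{-1}r_0^{2-k}$. At that time $U\ge\kappa_1S_*^k/2$. ∎

*Proof of Theorem 4.3.*

**Step I: Reduce the theorem to the choice of a center.** By Lemma C.4, some word $w$ of length $k$ has $\langle y,w\rangle\ne0$. Take the window that starts at the first block and has $m=\lfloor L/k\rfloor$, so that $\nu\ge1/(4k)$. Its direction $e$ has bounded norm, and we absorb its normalization into $\kappa$.

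We will construct centers with $r_0$ a constant multiple of $P^{-1/2}$ and with $\kappa$ independent of $P$. By (C.3) and Lemma C.2, $\|e\cdot\nabla F_{\Theta^0}\|=O_{\mathbb P}(P^{-1/2})$. For large $P$ and the allowed $\lambda$, only the first conditions of (E.2) and (E.3) then remain to be checked.

Once Lemma E.1 applies, the decrease in risk persists. Indeed, $R+\frac\lambda2\|\Theta\|^2$ is nonincreasing, and its second term is $O(\lambda)=o(1)$ at the time given by the lemma.

**Step II: Prove (i) by a change of measure.** For $\beta\in\mathbb R^{k-1}$, put $v^\beta=\sum_{1\le j<k}\beta_jv^j$ and
$$p(\beta)=\frac1{(k-1)!}\big\langle y,D^kF[0](v^\beta,\dots,v^\beta,v^*)\big\rangle.$$
This polynomial depends only on the inner weights. By (C.2), its coefficient of $\beta_1\cdots\beta_{k-1}$ has absolute value at least $c$, with probability $1-o(1)$. That coefficient is the average of $p(\beta)\beta_1\cdots\beta_{k-1}$ over all signs. On this event we can therefore choose signs $\beta$, as a function of the inner weights, with $|p(\beta)|\ge c$.

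Let $h=AP^{-1/2}$ for a large constant $A$, and put $\Delta=h\sum_{1\le j<k}\beta_je^j$. Define a law $\tilde{\mathbb P}$ as follows. The inner weights keep their law. Given them, the output weights outside the read-out rows are independent, with densities $(1+3\Delta_ix)/2$ on $[-1,1]$, where $\Delta_i$ is the corresponding scalar entry of $\Delta$. Their means are $\Delta_i$, and
$$\mathbb E\Big(\frac{d\tilde{\mathbb P}}{d\mathbb P}\Big)^2=\mathbb E\prod_i(1+3\Delta_i^2)\le e^{CA^2}.\tag{E.7}$$

Under $\tilde{\mathbb P}$, Lemma C.1 applies to $\Theta^c=\Theta^0-\Delta$. With probability at least $3/4$, this center is $\sigma$-quiet for $\sigma=C_0P^{-1/2}$, where $C_0$ does not depend on $A$. Since $v(\Theta^0)=v(\Theta^c)+hv^\beta$, Lemma C.2 and (F1) give
$$e\cdot\nabla G(\Theta^0)=h^{k-1}p(\beta)+O(\sigma h^{k-2}+h^k).$$
Take $r_0=Ch\ge\|\Delta\|$. For large $A$ and then large $P$, the first condition of (E.2) holds with $\kappa$ independent of $A$. Increasing $A$ gives $\sigma\le c_0\kappa^2r_0$.

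Lemma E.1 thus applies with $\tilde{\mathbb P}$-probability at least $1/2$. By (E.7) and Cauchy–Schwarz, it applies with $\mathbb P$-probability at least $e^{-CA^2}/4$.

**Step III: Prove (ii) by cancelling the noise in each sublayer.** Constants may now depend on $L$ and $\epsilon$. Lemma C.5 with $\Psi=\mathrm{id}$ gives, with probability at least $1-\epsilon/3$,
$$|e\cdot\nabla G(\Theta^0)|\ge cP^{-(k-1)/2}.\tag{E.8}$$

Fix a sublayer and condition on the inner weights. Let $a$ be the Euclidean vector of its output weights outside the read-out rows. Define an operator into the real Hilbert space $L^2(\Omega_7\times T_2)$ by
$$(Ba)(Z,t)=M^{-1/2}\sum_{i\in I_l}t\,a_i\varphi_l(Z;tu_i).$$
Apply (F2) to its columns. For every integer $q\ge1$, the singular values $s_j$ of $B$ satisfy $\sum_{j>Cq^{Dn+1}}s_j^2\le C4^{-q}$. With $\eta=4^{-q}$, this gives
$$\sum_j\min\{1,s_j^2/\eta\}\le Cq^{Dn+1}.$$

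Define $a^c=a-B^*(BB^*+\eta)^{-1}Ba$. Since $a$ has covariance $I/3$,
$$\mathbb E|a-a^c|^2\le\sum_j\frac{s_j^4}{(s_j^2+\eta)^2}\le Cq^{Dn+1},\qquad\mathbb E\|Ba^c\|^2\le\sum_j\frac{\eta^2s_j^2}{(s_j^2+\eta)^2}\le C\eta\,q^{Dn+1}.$$
Also $|a-a^c|_\infty\le CM^{-1/2}\eta^{-1}\|Ba\|$, which tends to zero in probability for fixed $q$.

Replace $a$ by $a^c$ in every sublayer to obtain $\Theta^c$. For holomorphic functions, the $L^2$ norm on $\Omega_7\times T_2$ controls the supremum on $\Omega_6\times T_1$. By Markov's inequality, there is a constant $K$, independent of $q$, such that for large $M$ the following holds with probability at least $1-\epsilon/3$. The parameter $\Theta^c$ is a center, and
$$\|\Theta^0-\Theta^c\|\le r_0:=Kq^{(Dn+1)/2}P^{-1/2},\qquad\sup_{t\in T_1}\|v(t\Theta^c)\|\le2^{-q}r_0.$$
The last bound makes $\Theta^c$ $\sigma$-quiet with $\sigma=2^{1-q}r_0/\omega$. By (E.8), we may take $\kappa=cq^{-(Dn+1)(k-1)/2}$.

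As $q$ grows, $\sigma/r_0$ decays exponentially, while $\kappa$ decays only polynomially. Fix $q$ so large that $\sigma\le c_0\kappa^2r_0$. For large $M$, Lemma E.1 then applies with probability at least $1-\epsilon$. ∎

## F Proofs of main results in Section 5

*Proof of Theorem 5.1.* Put $\sigma=P^{-1/2}\log P$. Let $\mathcal Q$ be the event that $\Theta^0$ is $\sigma$-quiet, which has probability $1-o(1)$. Let $J$ map a parameter direction $e$ to $e\cdot\nabla F_{\Theta^0}\in L^2(\mu)$. Write $y=y^\parallel+y^\perp$, with $y^\parallel\in\mathcal V_k$ and $y^\perp\perp\mathcal V_k$. On $\mathcal Q$, Lemma C.3 with $k+1$ in place of $k$ gives
$$\|J\|\le C,\qquad\|J^*y^\perp\|\le C\sigma^k.\tag{F.1}$$

**Step I: Bound $J^*$ from below, uniformly over residuals.** Fix $\eta>0$ and a word $w$ of length $j\le k$. We claim that, with probability $1-o(1)$,
$$\|\psi\|\le1,\quad|\langle\psi,w\rangle|\ge2\eta\qquad\Longrightarrow\qquad\|J^*\psi\|\ge P^{-(k-1)/2}(\log P)^{-C}.\tag{F.2}$$

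Let $N=\lceil(\log P)^{Dn+2}\rceil$. Our condition on the depth gives $N=o(L)$. We can thus choose $N$ successive windows for $w$, each with $\nu\ge c/N$. Call their test directions $e_{(1)},\dots,e_{(N)}$. On $\mathcal Q$, Schwarz's lemma shows that the map preceding each window is within $\sigma$ of the identity.

First fix $\psi$ with $\|\psi\|\le1$ and $|\langle\psi,w\rangle|\ge\eta$. Say that window $i$ fails if
$$|\langle\psi,Je_{(i)}\rangle|<c\nu^jP^{-(j-1)/2}.$$
By (C.4), this event depends only on the weights up to the end of that window. Condition on the weights before the window. If their map is within $\sigma$ of the identity, Lemma C.5 bounds the probability of failure by $1/2$. Hence the probability that $\mathcal Q$ holds and all windows fail is at most $2^{-N}$.

On $\mathcal Q$, the functions $w$ and $Je_{(i)}$ are bounded by $C$ in $H^\infty(\Omega_2)$. By (F2), they lie within $P^{-k}$ of a deterministic subspace of $L^2(\mu)$ of dimension at most $C(\log P)^{Dn}$. Choose a maximal subset $\mathcal N$ of the unit ball whose projections onto this subspace are $P^{-k}$-separated. Then
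$$\log|\mathcal N|\le C(\log P)^{Dn+1}=o(N).$$
For every $\psi$ in the unit ball, some element of $\mathcal N$ has the same inner products with $w$ and all $Je_{(i)}$, up to $CP^{-k}$. A union bound over $\mathcal N$, together with $\|e_{(i)}\|\le C$, proves (F.2).

**Step II: Identify the limit of the linearized flow.** Let $\psi_\tau=e^{-\tau JJ^*}y$. The spectral theorem gives
$$\|\psi_\tau\|\le\|y\|,\qquad\|J^*\psi_\tau\|\le\|y\|\,\tau^{-1/2}.$$
Take $\tau=P^\gamma$ or $\tau=2P^\gamma$. Since $\gamma>k-1$, (F.2) forces $\langle\psi_\tau,w\rangle\to0$ in probability for every word of length at most $k$. By Lemma C.4, $\langle\psi_\tau,y^\parallel\rangle\to0$. Since $\gamma<k$, (F.1) gives
$$|\langle\psi_\tau-y,y^\perp\rangle|\le\int_0^\tau\|J^*\psi_s\|\,\|J^*y^\perp\|\,ds\le C\sqrt\tau\,\sigma^k\to0.$$
For $\tau=P^\gamma$ we conclude that, in probability,
$$\|\psi_\tau-y^\perp\|^2=\langle\psi_{2\tau},y\rangle-2\langle\psi_\tau,y^\perp\rangle+\|y^\perp\|^2\to0.$$

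**Step III: Return to the nonlinear flow.** Along (5.1), $\dot R_\alpha=-\alpha^2\|\dot\Theta\|^2$. Therefore
$$\|\Theta(\tau)-\Theta^0\|\le\sqrt{\tau R_0}/\alpha.$$
For $\tau\le P^\gamma$ this is $o(P^{-1/2})$, so $|\Theta(\tau)|_\infty\le2$. On $\mathcal Q$, Lemma C.3(e) shows that the Jacobian $J_\tau$ at $\Theta(\tau)$ satisfies $\|J_\tau-J\|\le C\sqrt\tau/\alpha$.

The true residual $\hat\psi_\tau=y-\alpha F_{\Theta(\tau)}$ solves $\partial_\tau\hat\psi_\tau=-J_\tau J_\tau^*\hat\psi_\tau$ with $\hat\psi_0=y$. At $\tau=P^\gamma$, Duhamel's formula gives
$$\|\hat\psi_\tau-\psi_\tau\|\le C\tau^{3/2}/\alpha\to0.$$
Combined with Step II, this shows that $\alpha F_{\Theta(P^\gamma)}\to y^\parallel$ in $L^2(\mu)$, in probability. ∎
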